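# Learning Local Volt/Var Controllers From OPF Solutions: The Exact Worst-Case Error on Linearized Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately local Volt/Var controllers can be learned from optimal power flow (OPF) solutions when each distributed energy resource (DER) is trained on its own optimal voltages and reactive powers. We use the linearized grid model. The error is the squared, reactance-weighted distance between steady-state and optimal set points, averaged over the scenarios that generate the data. To each DER's dataset we attach a number $\Gamma$, the value of a quadratic program. First, we give explicit nonincreasing curves of slope at most $M$. On every network consistent with the data, their error is at most the sum of the $\Gamma$'s plus a term of order $1/M$ whose constant is sharp. Second, we show that this sum cannot be lowered. For arbitrary datasets within the operating limits, we build radial feeders on which it is a lower bound, either exactly, by adding DERs with $\Gamma=0$, or to any precision, by replicating the datasets. The lower bound covers every controller that measures only voltage magnitudes and DER injections, even a centralized one that knows the network. Least-squares training misses this limit: with $K$ scenarios, its error can be more than $K/4$ times larger.

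## I. Introduction

Inverter-interfaced DERs can lower losses and support voltages by adjusting their reactive power. The best adjustment solves an OPF problem whose inputs are spread over the whole grid, while a typical inverter sees only its terminal voltage. One remedy is to solve the OPF offline for many scenarios, hand each DER the scatter plot of its own optimal voltages and reactive powers, and fit a curve to that plot. This paper asks what these plots can guarantee once all the curves act together in closed loop.

*Literature Review:* The design just described is due to Cavraro, Yuan, Singh, and Cortés [1]. They fit nonincreasing *equilibrium functions* by least squares and reach the resulting operating point with an incremental rule. They note that monotonicity may cost optimality, and they leave open how to reduce the optimality gap and how to exploit communication. Later work proves global stability [2], adds the reactive power as an input [3], and allows communication [4]. These guarantees concern stability, and optimality is assessed by simulation. The simulations in [5] show a persistent gap between tuned local curves and the OPF. Curves can also be trained through a model of the closed loop [6], which requires the network data.

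On the negative side, local or voltage-only rules can fail to enforce voltage limits [7], [8]. Information-theoretic bounds are known for regression on local load measurements, where there is no feedback [9]. We know of no earlier tight bound on the closed-loop error in terms of the DERs' datasets.

Our training loss is the gap of the Fitzpatrick function [10], which has been used for supervised learning in [11]. Its minimization over monotone curves arises in a model of insider trading [12], and Kramkov and Xu [13] proved that this problem is dual to a martingale transport problem. Up to signs, our $\Gamma$ is the value of their problem for a finitely supported measure. The pairwise constraints and envelopes of hyperbolas that we use appear in their Lemmas 2.12 and 3.1. We claim no novelty for this planar duality, and we prove the finite version that we need. Bounding a network-wide error by one rectangle per component is familiar from selfish routing [14], [15].

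*Statement of Contributions:* In the linearized model, we find the best guarantee that the datasets can provide on the mean squared, reactance-weighted error of the set points. It equals $\sum_n\Gamma(\mu_n)$, where $\mu_n$ is the dataset of DER $n$.

- Explicit curves, each computed from one dataset, approach this value on every network as their slope bound grows (Proposition 1).
- For any datasets within the operating limits, we construct radial feeders on which no controller measuring voltage magnitudes and DER injections improves on it. The feeders replicate the datasets or contain extra DERs with $\Gamma=0$ (Proposition 2). This is our main construction.
- Hence, in the worst case over networks of arbitrary size consistent with the data, nothing is lost by using local, monotone curves (Proposition 3). Least-squares training, in contrast, can lose an unbounded factor (Proposition 4).

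Section II introduces the model and Section III formulates the problem. Sections IV and V prove the upper and lower bounds. Section VI gives examples, and Section VII concludes.

*Notation:* Vectors and matrices are boldface, $\mathbf 1$ is the all-ones vector, and $\|\mathbf X\|$ is the spectral norm. For $\mathbf X\succ0$ we write $\|\mathbf e\|_{\mathbf X}^2=\mathbf e^\top\mathbf X\mathbf e$. We let $(a)_+=\max\{a,0\}$, and $\mathbb E$ denotes expectation.

## II. Power Distribution Grid Model

We adopt the model of [1]. The buses are $0,1,\dots,N$, and bus $0$ is the substation, held at 1 p.u. The DERs sit at a set $\mathcal C$ of $C$ other buses. Let $\mathbf p$ collect the active injections and $\mathbf p_C$ those at the DER buses. The reactive injections are $\tilde{\mathbf q}=(\mathbf q,\mathbf q_L)$, where $\mathbf q\in\mathbb R^C$ is controlled. The voltage magnitudes and line losses are

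$$\mathbf v=\tilde{\mathbf R}\mathbf p+\tilde{\mathbf X}\tilde{\mathbf q}+\mathbf v^0,\qquad \ell=\mathbf p^\top\tilde{\mathbf R}\mathbf p+\tilde{\mathbf q}^\top\tilde{\mathbf R}\tilde{\mathbf q},\tag{1}$$

where $\tilde{\mathbf R},\tilde{\mathbf X}$ are symmetric positive definite and $\mathbf v^0$ is the no-load profile. Their principal blocks indexed by $\mathcal C$ are $\mathbf R$ and $\mathbf X$.

A *scenario* is a pair $(\mathbf p,\mathbf q_L)$. If $\hat{\mathbf v}$ denotes its voltage profile at $\mathbf q=\mathbf 0$, the DER voltages are

$$\mathbf v_C(\mathbf q)=\mathbf X\mathbf q+\hat{\mathbf v}_C.\tag{2}$$

Fix limits $v_{\min}<1<v_{\max}$ and capacities $\mathcal B_n=[q_{\min,n},q_{\max,n}]$. The OPF problem is

$$\min_{\mathbf q}\ \ell(\mathbf q)\quad\text{s.t.}\quad v_{\min}\mathbf 1\le\mathbf v(\mathbf q)\le v_{\max}\mathbf 1,\quad q_n\in\mathcal B_n\ \ (n\in\mathcal C).\tag{P1}$$

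When it is feasible, we denote its unique solution by $\mathbf q^*$ and the associated voltages by $\mathbf v^*$.

Our lower bounds use *uniform feeders*. These are radial networks without shunts in which every line has a positive reactance and the same resistance-to-reactance ratio $\rho>0$. In such a feeder $\mathbf v^0=\mathbf 1$ and $\tilde{\mathbf R}=\rho\tilde{\mathbf X}$. The entry $\tilde X_{mn}$ is the total reactance of the lines shared by the paths from the substation to $m$ and to $n$. Moreover, $\tilde{\mathbf X}^{-1}$ is the Laplacian weighted by inverse reactances, with the substation removed.

## III. Overview of the Learning Problem

An *instance* consists of a network, its DERs, and a finitely supported probability distribution on scenarios for which (P1) is feasible. The *dataset* $\mu_n$ of DER $n$ is the distribution of $(v_n^*,q_n^*)$. In [1], it is the empirical distribution of $K$ samples.

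A function $\phi_n:\mathbb R\to\mathcal B_n$ is *admissible* if it is nonincreasing and Lipschitz. Given admissible functions, the DERs run the rule of [1],

$$q_n(t+1)=q_n(t)+\epsilon\big(\phi_n(v_n(t))-q_n(t)\big).\tag{3}$$

For small enough $\epsilon$, it converges to the unique point $(\mathbf v^\sharp,\mathbf q^\sharp)$ that satisfies (2) and $q_n^\sharp=\phi_n(v_n^\sharp)$ for all $n$ (Lemma 3 in the Appendix). The *error* is

$$\mathcal E=\mathbb E\,\|\mathbf q^\sharp-\mathbf q^*\|_{\mathbf X}^2.\tag{4}$$

We compare such curves with a much larger class. A *policy* is any map, possibly randomized, from $(\hat{\mathbf v},\mathbf p_C)$ to $\mathbf q$. It may be designed with full knowledge of the instance, and its error is defined as in (4).

By (1), all voltage magnitudes and DER injections are determined by $(\hat{\mathbf v},\mathbf p_C)$ and the applied set points. Hence any feedback controller that uses these measurements, and starts from a state independent of the scenario, yields a policy at each time step and in the limit, if one exists. This includes controllers with memory, nonmonotone curves, or unlimited communication.

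The answer involves the following quantity. Let $\mu$ put mass $w_k>0$ on the point $(v_k,q_k)$, for $k=1,\dots,K$. Call $\{i,k\}$ an *inverted pair* if $(v_i-v_k)(q_i-q_k)>0$, and then let $d_{ik}$ be the square root of this product. No nonincreasing curve passes through both points of an inverted pair. Define

$$\Gamma(\mu)=\min_{\mathbf r\in\mathbb R^K}\ \sum_{k=1}^K w_kr_k^2\quad\text{s.t.}\quad r_i+r_k\ge d_{ik}\ \text{ for all inverted pairs }\{i,k\}.\tag{5}$$

The minimizer is unique. It is nonnegative, since replacing $r_k$ by $|r_k|$ preserves feasibility. Also, $\Gamma(\mu)=0$ exactly when there is no inverted pair.

**Remark 1** *(On the choice of the error):* Let $\mathbf e=\mathbf q^\sharp-\mathbf q^*$. The Cauchy–Schwarz inequality gives $|v_m^\sharp-v_m^*|^2\le\tilde X_{mm}\|\mathbf e\|_{\mathbf X}^2$ at every bus $m$, with or without a DER. This bounds any violation of the voltage limits, although it does not exclude one. If $\mathbf R\preceq\rho\mathbf X$, the triangle inequality gives $\sqrt{\ell(\mathbf q^\sharp)}\le\sqrt{\ell(\mathbf q^*)}+\sqrt\rho\,\|\mathbf e\|_{\mathbf X}$. In all the instances that we construct, the expected optimality gap of (P1) is exactly $\rho\,\mathcal E$. •

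## IV. Equilibrium Functions With Network-Independent Guarantees

Least squares measures the vertical distance from a data point to the curve. In closed loop, however, a wrong set point also moves the voltage, in a direction that depends on the network and on the other DERs. We therefore use the loss

$$A_\phi(v^*,q^*)=\sup_{v\in\mathbb R}\ (v-v^*)\big(\phi(v)-q^*\big)\in[0,\infty].\tag{6}$$

It is the supremum of the areas of the axis-parallel rectangles that fit between the point and the curve.

**Lemma 1** *(Rectangles bound the closed-loop error):* For admissible functions, in every network and every scenario for which (P1) is feasible,

$$\|\mathbf q^\sharp-\mathbf q^*\|_{\mathbf X}^2\le\sum_{n\in\mathcal C}A_{\phi_n}(v_n^*,q_n^*).$$

*Proof.* By (2), the left-hand side equals $\sum_n(v_n^\sharp-v_n^*)(q_n^\sharp-q_n^*)$. Now use $q_n^\sharp=\phi_n(v_n^\sharp)$ in each term. ∎

We next build a curve with small rectangles. Fix one DER and drop its index. Let $\mathbf r$ solve (5), let $\bar q$ and $\sigma^2$ be the mean and variance of the reactive power under $\mu$, and choose $M>0$. Set

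$$u_k(v)=M(v-v_k)+q_k-\bar q,\qquad \psi_k(v)=q_k+\tfrac12\Big(\sqrt{u_k(v)^2+4Mr_k^2}-u_k(v)\Big),$$

$$\phi(v)=\min\{q_{\max},\psi_1(v),\dots,\psi_K(v)\}.\tag{7}$$

This is a network with one hidden layer followed by a minimum. All its parameters come from the data and from (5).

**Proposition 1** *(Guarantee on every network):* The function (7) is admissible and $M$-Lipschitz, and for every $k$,

$$A_\phi(v_k,q_k)\le r_k^2+\frac{(q_k-\bar q)^2}{4M}.\tag{8}$$

If each DER builds (7) from its own dataset, then in every instance with these datasets,

$$\mathcal E\le\sum_{n\in\mathcal C}\Big(\Gamma(\mu_n)+\frac{\sigma_n^2}{4M}\Big).\tag{9}$$

*Proof.* The map $u\mapsto\frac12(\sqrt{u^2+c}-u)$, with $c\ge0$, is nonnegative, nonincreasing, and 1-Lipschitz. Thus each $\psi_k$ is nonincreasing, $M$-Lipschitz, and at least $q_k\ge q_{\min}$. The first claim follows.

Fix $v$, and put $q=\phi(v)$ and $y=v+(q-\bar q)/M$. For every $k$,

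$$M(y-v_k)=(q-q_k)+u_k(v).\tag{10}$$

We claim that

$$(y-v_k)(q-q_k)\le r_k^2\quad\text{for all }k.\tag{11}$$

The polynomial $z^2+u_k(v)z-Mr_k^2$ has one nonpositive root, and its other root is $\psi_k(v)-q_k\ge0$. If $q\ge q_k$, then $z=q-q_k$ lies between the roots. Hence $z(z+u_k(v))\le Mr_k^2$, which is (11) by (10).

Suppose instead that $q<q_k$. Then $q<q_{\max}$, so $q=\psi_i(v)$ for some $i$. Put

$$a=q-q_i,\qquad \alpha=y-v_i,\qquad b=q_k-q>0,\qquad\beta=v_k-y.$$

By (10) and the definition of $\psi_i$, we have $a\ge0$, $\alpha\ge0$, and $a\alpha=r_i^2$. The left-hand side of (11) is $b\beta$, so we may assume $\beta>0$. Then $a+b=q_k-q_i$ and $\alpha+\beta=v_k-v_i$ are positive, and $\{i,k\}$ is an inverted pair. By the Cauchy–Schwarz inequality and (5),

$$r_i+\sqrt{b\beta}=\sqrt{a\alpha}+\sqrt{b\beta}\le\sqrt{(a+b)(\alpha+\beta)}=d_{ik}\le r_i+r_k.$$

This proves (11). Finally,

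$$(v-v_k)(q-q_k)=(y-v_k)(q-q_k)+\frac{(\bar q-q)(q-q_k)}{M}\le r_k^2+\frac{(q_k-\bar q)^2}{4M},$$

which is (8). Taking expectations in Lemma 1 gives (9). ∎

**Remark 2** *(Differentiability and stepsize):* The analysis in [1] asks for differentiable curves. The average of (7) over $[v-\delta,v+\delta]$ is continuously differentiable, admissible, and $M$-Lipschitz. It equals $\phi(v')$ for some $v'$ within $\delta$ of $v$, so averaging raises the bound (8) by at most $\delta(q_{\max}-q_{\min})$.

The network enters the design only through the stepsize. By Lemma 3, a given $\epsilon$ allows any $M<(2/\epsilon-1)/\|\mathbf X\|$. The coefficient $1/(4M)$ in (9) can thus be taken arbitrarily close to $\epsilon\|\mathbf X\|/(8-4\epsilon)$. For the value $\epsilon=0.01$ used in [1], this is $\|\mathbf X\|/796$. •

**Remark 3** *(Optimality gap with active constraints):* If $\mathbf R\preceq\rho\mathbf X$, expanding the quadratic $\ell$ around $\mathbf q^*$ gives

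$$\ell(\mathbf q^\sharp)-\ell(\mathbf q^*)\le\rho\sum_{n\in\mathcal C}(v_n^\sharp-\tilde v_n)(q_n^\sharp-q_n^*),\qquad \tilde v_n=v_n^*-\frac1\rho\frac{\partial\ell}{\partial q_n}(\mathbf q^*).$$

Curves trained on the shifted pairs $(\tilde v_n,q_n^*)$ therefore have an expected excess loss of at most $\rho$ times the right-hand side of (9), evaluated on the shifted datasets. •

## V. Feeders on Which No Controller Does Better

The bound (9) lets every DER suffer its worst rectangle in every scenario. Yet the DERs are coupled through one fixed matrix $\mathbf X$, so the bound may seem loose. We show that a fixed radial feeder can realize it, up to the slope term. The first step turns prescribed operating points into OPF solutions.

**Lemma 2** *(Prescribing the OPF solution):* Take a uniform feeder with ratio $\rho$. Attach a new load bus $n'$ to each DER bus $n$ by a line with the same ratio, which leaves $\mathbf X$ unchanged. For any $\mathbf a\in[v_{\min},v_{\max}]^C$ and $\mathbf c\in\prod_n\mathcal B_n$, there is a scenario such that

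1. (P1) is feasible, with $\mathbf v_C^*=\mathbf a$ and $\mathbf q^*=\mathbf c$;
2. $\ell(\mathbf q)-\ell(\mathbf q^*)=\rho\|\mathbf q-\mathbf q^*\|_{\mathbf X}^2$ for all $\mathbf q$;
3. $(\hat{\mathbf v},\mathbf p_C)$ depends on $(\mathbf a,\mathbf c)$ only through $\mathbf a-\mathbf X\mathbf c$.

*Proof.* Let $\boldsymbol\zeta=\mathbf X^{-1}(\mathbf a-\mathbf X\mathbf c-\mathbf 1)$. For $n\in\mathcal C$, set

$$q_{n'}=-c_n,\qquad p_{n'}=c_n/\rho,\qquad p_n=\zeta_n/\rho,$$

and set all other uncontrolled injections to zero. Then $\mathbf v=\mathbf 1+\tilde{\mathbf X}(\rho\mathbf p+\tilde{\mathbf q})$. The vector $\rho\mathbf p+\tilde{\mathbf q}$ equals $\boldsymbol\zeta+\mathbf q$ on $\mathcal C$ and vanishes elsewhere. This proves 3) and shows that $\mathbf v_C(\mathbf c)=\mathbf a$.

The loss is the sum of the squared active and reactive line flows, weighted by the resistances. The active flows, and the reactive flows on the new lines, do not depend on $\mathbf q$. The reactive flow on any other line is the sum of $q_n-c_n$ over the DERs downstream of it. Hence $\ell(\mathbf q)=\ell(\mathbf c)+\rho\|\mathbf q-\mathbf c\|_{\mathbf X}^2$.

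At a bus outside $\mathcal C\cup\{0\}$, the voltage is a weighted average of the neighboring voltages, because $\rho\mathbf p+\tilde{\mathbf q}$ vanishes there. By the maximum principle, all voltages at $\mathbf q=\mathbf c$ lie in the convex hull of $1$ and the entries of $\mathbf a$. So $\mathbf c$ is feasible, and therefore optimal. This proves 1) and 2). ∎

The second step splits the dataset. A *block* is a distribution that puts masses $\theta$ and $1-\theta$, with $0<\theta<1$, on the two points of an inverted pair $\{i,k\}$. Its *reactance* and its *value* are

$$x=\frac{v_i-v_k}{q_i-q_k}>0,\qquad \gamma=\theta(1-\theta)\,d_{ik}^2=\theta(1-\theta)\,x\,(q_i-q_k)^2.$$

A point mass is given value zero. Lemma 4 in the Appendix writes $\mu$ as a mixture of point masses and at most $K$ blocks, with mean value $\Gamma(\mu)$. We need a feeder that hides from the controller which point of a block has occurred. Different blocks call for different reactances, and one feeder must supply all of them.

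**Proposition 2** *(Lower bound for all policies):* Let $\mu_1,\dots,\mu_T$ be datasets, where $\mu_t$ has $K_t$ points, all in $[v_{\min},v_{\max}]\times\mathcal B_t$. Let $\rho>0$.

1. For every $\eta\in(0,1)$, there are an integer $H$ and an instance on a uniform feeder with $TH$ DERs, of which $H$ have capacity $\mathcal B_t$ and dataset $\mu_t$ for each $t$, such that every policy has
$$\mathcal E\ge(1-\eta)\,H\sum_{t=1}^T\Gamma(\mu_t).$$
2. There is an instance on a uniform feeder with one DER of capacity $\mathcal B_t$ and dataset $\mu_t$ for each $t$, and at most $\sum_tK_t$ further DERs whose datasets have $\Gamma=0$, such that every policy has
$$\mathcal E\ge\sum_{t=1}^T\Gamma(\mu_t).$$

In both instances the line ratio is $\rho$, and the expected optimality gap of every policy equals $\rho\,\mathcal E$.

*Proof.* We specify scenarios by their optimal points $(\mathbf v_C^*,\mathbf q^*)$ and realize them through Lemma 2. Item 2) of that lemma gives the last assertion.

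Suppose that a scenario is drawn in two steps: first a class $G$, and then a member of $G$. Suppose also that $\mathbf v_C^*-\mathbf X\mathbf q^*$ is constant within each class. By item 3) of Lemma 2, the output of any policy is then independent of $\mathbf q^*$ given $G$. Therefore

$$\mathcal E\ge\mathbb E\,\big\|\mathbf q^*-\mathbb E[\mathbf q^*\mid G]\big\|_{\mathbf X}^2.\tag{12}$$

Each dataset gets its own subnetwork. The subnetworks share only the substation, and their scenarios are drawn independently. Then $\mathbf X$ is block diagonal and the right-hand side of (12) is a sum over subnetworks. It thus suffices to describe the subnetwork of one dataset $\mu$. Its classes are the components of the mixture in Lemma 4, drawn with their mixture weights.

*Part 1).* Use the mixtures of Lemma 4 with rational $\theta$'s. Choose $b\ge2$ such that $\theta b$ is an integer for all blocks of all datasets. Let $x_1>\dots>x_J>0$, with $J\ge1$, be a list containing all their reactances. Put $x_{J+1}=0$ and $H=b^J$.

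Take the complete $b$-ary tree of depth $J$ rooted at the substation, and place a DER at each leaf. Index the leaves by words $\omega\in\{0,\dots,b-1\}^J$. Give every line entering depth $j$ the reactance $(x_j-x_{j+1})\,b^{\,j-J}$. Let $\boldsymbol\Pi_j$ average a vector over the leaves that share the first $j$ digits. The formula for $\tilde X_{mn}$ in Section II gives

$$\mathbf X=\sum_{j=1}^J(x_j-x_{j+1})\,\boldsymbol\Pi_j.$$

Let $\mathbf e$ have zero mean and depend only on the digit $\omega_j$. Then $\boldsymbol\Pi_{j'}\mathbf e=\mathbf e$ for $j'\ge j$, and $\boldsymbol\Pi_{j'}\mathbf e=\mathbf 0$ for $j'<j$. Hence

$$\mathbf X\mathbf e=x_j\mathbf e.\tag{13}$$

If the class is a point mass, assign that point to every DER. If it is a block on $\{i,k\}$ with reactance $x_j$, draw $s$ uniformly from $\{0,\dots,b-1\}$. Assign $(v_i,q_i)$ to DER $\omega$ when $(\omega_j+s)\bmod b<\theta b$, and $(v_k,q_k)$ otherwise. Each DER receives the first point with probability $\theta$. Thus every DER has dataset exactly $\mu$.

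Let $(v_G,q_G)$ be the mean of the block, and let $\mathbf e=\mathbf q^*-q_G\mathbf 1$. For every $s$, a fraction $\theta$ of the DERs receives the first point. So $\mathbf e$ has zero mean, and it depends only on $\omega_j$. Both points lie on the line $v-v_G=x_j(q-q_G)$, so (13) gives $\mathbf v_C^*-v_G\mathbf 1=x_j\mathbf e=\mathbf X\mathbf e$. It follows that

$$\mathbf v_C^*-\mathbf X\mathbf q^*=v_G\mathbf 1-q_G\mathbf X\mathbf 1,$$

which does not depend on $s$. Moreover, $\mathbb E[\mathbf q^*\mid G]=q_G\mathbf 1$ and

$$\|\mathbf e\|_{\mathbf X}^2=x_j\,H\,\theta(1-\theta)(q_i-q_k)^2=H\gamma.$$

By Lemma 4, this subnetwork contributes at least $(1-\eta)H\,\Gamma(\mu)$ to (12).

*Part 2).* Use the exact mixture of Lemma 4, and let $x_1>\dots>x_J$, with $J\le K$, be the distinct reactances of its blocks. Take a path from the substation through auxiliary DERs $1,\dots,J$ to the given DER. Choose the lines so that the total reactance between auxiliary DER $j$ and the given DER is $x_j$. The first line is arbitrary. Each auxiliary DER has capacity $[0,q_{\max}-q_{\min}]$.

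If the class is a point mass, assign that point to the given DER and $(v_{\min},0)$ to all the others. Now consider a block on $\{i,k\}$ with reactance $x_j$, labeled so that $\Delta=q_i-q_k>0$. Its class has two scenarios.

- With probability $\theta$, the given DER is at $(v_i,q_i)$, and each auxiliary DER $j'$ is at $\big(v_{\min}+(x_j-x_{j'})_+\Delta,\ 0\big)$.
- With probability $1-\theta$, the given DER is at $(v_k,q_k)$, auxiliary DER $j$ is at $(v_{\min},\Delta)$, and the others are at $(v_{\min},0)$.

All these voltages respect the limits, because $x_j\Delta=v_i-v_k\le v_{\max}-v_{\min}$.

Let $\mathbf e$ be the first scenario's $\mathbf q^*$ minus the second's. It injects $\Delta$ at the given DER and withdraws $\Delta$ at auxiliary DER $j$. Thus $\mathbf X\mathbf e$ equals $x_j\Delta$ at the given DER and $(x_j-x_{j'})_+\Delta$ at auxiliary DER $j'$. This is exactly the difference between the two voltage vectors, so $\mathbf v_C^*-\mathbf X\mathbf q^*$ is constant on the class.

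Given this class, the expectation in (12) is $\theta(1-\theta)\|\mathbf e\|_{\mathbf X}^2=\theta(1-\theta)x_j\Delta^2=\gamma$. The subnetwork therefore contributes $\Gamma(\mu)$. The given DER has dataset $\mu$. The points of an auxiliary dataset lie in $\{v=v_{\min},\,q\ge0\}\cup\{v\ge v_{\min},\,q=0\}$, which contains no inverted pair. ∎

The two bounds meet.

**Proposition 3** *(Exact worst-case error):* Let $\mu$ be a dataset in $[v_{\min},v_{\max}]\times\mathcal B$. Let $\mathcal I(\mu)$ be the set of instances, with any number $C$ of DERs, in which every DER has capacity $\mathcal B$ and dataset $\mu$. Then

$$\inf_{\phi\ \text{admissible}}\ \ \sup_{\mathcal I(\mu)}\ \frac{\mathcal E}{C}\;=\;\sup_{\mathcal I(\mu)}\ \ \inf_{\text{policies}}\ \frac{\mathcal E}{C}\;=\;\Gamma(\mu),$$

where on the left every DER uses $\phi$. The identity still holds if $\phi$ must be differentiable, or if only uniform feeders are allowed.

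*Proof.* The first expression is at most $\Gamma(\mu)$ by Proposition 1 with $M\to\infty$, together with Remark 2 for differentiable $\phi$. It is at least the second, because the equilibrium of (3) is a policy. The second is at least $\Gamma(\mu)$ by Proposition 2.1 with $T=1$. ∎

**Remark 4** *(Interpretation and scope):* On the left of Proposition 3, one local monotone curve is fixed before the network is known. In the middle, an arbitrary policy is tailored to the network. The two perform equally well. In particular, if any design guarantees $\mathcal E\le\sum_nB(\mu_n)$ on all instances for some function $B$, then $B\ge\Gamma$.

These are worst-case statements. On a prescribed network, or with a prescribed number of DERs, a design that uses the network model may do better. The feeder in Proposition 2.1 can be exponentially large, while the one in Proposition 2.2 has size linear in the data. The loads are chosen adversarially, and the lower bound does not cover controllers that meter them. •

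## VI. Examples

All examples are solved in closed form. The first concerns the training criterion of [1], [2], which minimizes $\mathbb E(\phi_n(v_n^*)-q_n^*)^2$.

**Proposition 4** *(Least squares can be arbitrarily worse):* Let $K=4s+2$ for an integer $s\ge1$, and let $\eta\in(0,1)$. There is an instance on a uniform feeder with one DER and $K$ equally likely scenarios, some repeated, with the following property. Every least-squares minimizer among the admissible functions explains at least a fraction $1-\eta$ of the variance of $q^*$, yet has

$$\mathcal E\ge\frac{K+2}{4}\,\Gamma(\mu)>0.$$

For large $M$, this is more than $K/4$ times the error of (7) in the same instance.

*Proof.* Write $v=1+\alpha y$ and $q=z$, with $\alpha>0$ small enough that $1\pm2\alpha$ respects the voltage limits. Take $X=\alpha$ and $\mathcal B=[-D,D]$, where $D\ge1$. Use Lemma 2 to realize the following points $(y,z)$:

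- $s$ copies each of $(0,1)$, $(0,-1)$, $(-2,D)$, and $(2,-D)$;
- one copy each of $(-1,0)$ and $(1,0)$.

The only inverted pairs are $\{(0,1),(-1,0)\}$ and $\{(0,-1),(1,0)\}$, each with $d^2=\alpha$. Hence

$$\Gamma(\mu)=\frac2K\min\{sr^2+r'^2:\ r+r'\ge\sqrt\alpha\}=\frac{2\alpha s}{K(s+1)}.$$

The conditional means of $z$ at $y=-2,-1,0,1,2$ are $D,0,0,0,-D$. An admissible function can interpolate them, so every minimizer does. The explained fraction of the variance is $D^2/(1+D^2)$, which exceeds $1-\eta$ for large $D$.

By monotonicity, every minimizer vanishes for $y\in[-1,1]$. In the scenarios with optimal point $(0,\pm1)$, the equilibrium is therefore $(\mp1,0)$, and the error is $\alpha$. Thus $\mathcal E\ge2\alpha s/K=(s+1)\Gamma(\mu)$. The last claim follows from (9). ∎

*The slope term is sharp.* Let all data points have the same voltage $v_1$, so that $\Gamma(\mu)=0$. Use Lemma 2 to realize them with one DER and $X=1/M$. For any admissible $M$-Lipschitz function,

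$$|q^\sharp-\phi(v_1)|\le M|v^\sharp-v_1|=|q^\sharp-q^*|.$$

Hence $|q^*-\phi(v_1)|\le2|q^\sharp-q^*|$, and $\mathcal E\ge\sigma^2/(4M)$. So (9) holds with equality here, and no admissible curve of slope at most $M$ does better.

*Affine curves.* Ignore the capacity limits, and let $\phi(v)=\bar q-\kappa(v-\bar v)$ with $\kappa>0$, where $\bar v$ is the mean voltage. Then

$$A_\phi(v^*,q^*)=\frac{\big(q^*-\bar q+\kappa(v^*-\bar v)\big)^2}{4\kappa}.$$

A single DER with $X=1/\kappa$ attains this error in every scenario. Suppose the data have positive standard deviations $\sigma_v,\sigma_q$ and correlation $\varrho<0$. The mean of $A_\phi$ is smallest at $\kappa=\sigma_q/\sigma_v$, where it equals $(1+\varrho)\sigma_v\sigma_q/2$. This is the classical geometric mean regression line [16]. Least squares selects $\kappa=|\varrho|\sigma_q/\sigma_v$. The best worst-case droop is thus steeper than the regression line by the factor $1/|\varrho|$.

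## VII. Conclusions

We have determined, for the linearized grid model, the best guarantee on the reactance-weighted set point error that follows from the DERs' own OPF datasets. It is the sum of the values of one quadratic program per DER. Explicit monotone curves approach it on every network. On suitably constructed radial feeders, no controller based on voltage magnitudes and DER injections does better. In this worst-case sense, the design of [1] can gain an unbounded factor from a different training loss, and it gains nothing further from nonmonotone curves or from communication among DERs. Open questions include the exact value when the number of DERs is fixed or the reactances are known to lie in a given range, and the extension to the AC power flow equations.

## Appendix

The first lemma is a routine contraction argument, based on the similarity transformation used in [1].

**Lemma 3** *(Convergence):* Let the $\phi_n$ be admissible and $M$-Lipschitz. If $0<\epsilon\le1$ and $\epsilon<2/(1+\|\mathbf X\|M)$, then (3) has a unique equilibrium, which does not depend on $\epsilon$ and attracts every trajectory.

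*Proof.* One step of (3) multiplies the difference of two states by $(1-\epsilon)\mathbf I-\epsilon\mathbf D\mathbf X$, where $\mathbf D$ is diagonal with entries in $[0,M]$. Conjugation by $\mathbf X^{1/2}$ turns this matrix into $(1-\epsilon)\mathbf I-\epsilon\mathbf X^{1/2}\mathbf D\mathbf X^{1/2}$. The latter is symmetric, with spectrum in $[1-\epsilon-\epsilon M\|\mathbf X\|,\,1-\epsilon]\subset(-1,1)$. So (3) is a contraction in $\|\cdot\|_{\mathbf X}$. Its fixed-point equation is $q_n=\phi_n(v_n)$, which does not involve $\epsilon$. ∎

**Lemma 4** *(Splitting a dataset into blocks):* A dataset $\mu$ with $K$ points is a mixture of point masses and at most $K$ blocks, with mean value $\Gamma(\mu)$. For any $\eta\in(0,1)$, it is also such a mixture with all $\theta$'s rational and mean value at least $(1-\eta)\Gamma(\mu)$.

*Proof.* Let $\mathbf r$ solve (5). The constraints are affine, so the Karush–Kuhn–Tucker conditions hold. They give multipliers $\lambda_{ik}=\lambda_{ki}\ge0$, nonzero only on inverted pairs with $r_i+r_k=d_{ik}$, such that

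$$w_ir_i=\sum_k\lambda_{ik}\quad\text{for all }i.$$

By Carathéodory's theorem for cones, we may assume that at most $K$ pairs have $\lambda_{ik}>0$. For such a pair, $r_i$ and $r_k$ are positive. Put $m_{ik}=\lambda_{ik}/r_i$ and $m_{ki}=\lambda_{ik}/r_k$, and put $m_{ik}=0$ for all other pairs. Then $\sum_km_{ik}\le w_i$ for every $i$.

For each of these pairs, form the block with mixture weight $m_{ik}+m_{ki}$ and with $\theta=m_{ik}/(m_{ik}+m_{ki})$ on point $i$. Keep the remaining mass as point masses. The mean value is

$$\sum_{\{i,k\}}\frac{m_{ik}m_{ki}}{m_{ik}+m_{ki}}\,d_{ik}^2=\sum_{\{i,k\}}\lambda_{ik}(r_i+r_k)=\sum_iw_ir_i^2=\Gamma(\mu).$$

For the second claim, replace each positive $m_{ik}$ by a rational number in $[(1-\eta)m_{ik},\,m_{ik}]$. The function $ab/(a+b)$ is increasing in both arguments and homogeneous of degree one. So the mean value remains at least $(1-\eta)\Gamma(\mu)$. ∎

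## References

[1] G. Cavraro, Z. Yuan, M. K. Singh, and J. Cortés, "Learning local Volt/Var controllers towards efficient network operation with stability guarantees," arXiv:2208.09117, 2022.

[2] Z. Yuan, G. Cavraro, M. K. Singh, and J. Cortés, "Learning provably stable local Volt/Var controllers for efficient network operation," arXiv:2209.12956, 2022.

[3] Z. Yuan, G. Cavraro, and J. Cortés, "Constraints on OPF surrogates for learning stable local Volt/Var controllers," arXiv:2306.04464, 2023.

[4] Z. Yuan, J. Feng, Y. Shi, and J. Cortés, "Stability constrained voltage control in distribution grids with arbitrary communication infrastructure," arXiv:2507.18158, 2025.

[5] J. G. Matt, L. Ortmann, S. Bolognani, and F. Dörfler, "From droop to optimality: The potential of volt/var control for power distribution grid enhancement," arXiv:2305.04666, 2023.

[6] S. Gupta, V. Kekatos, and S. Chatzivasileiadis, "Optimal design of Volt/VAR control rules of inverters using deep learning," arXiv:2211.09557, 2022.

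[7] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control Netw. Syst.*, vol. 6, no. 3, 2019.

[8] G. Qu, N. Li, and M. Dahleh, "Real-time decentralized and robust voltage control in distribution networks," arXiv:1606.08101, 2016.

[9] R. Dobbe, O. Sondermeijer, D. Fridovich-Keil, D. Arnold, D. Callaway, and C. Tomlin, "Toward distributed energy services: Decentralizing optimal power flow with machine learning," *IEEE Trans. Smart Grid*, vol. 11, no. 2, 2020.

[10] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proc. Centre Math. Anal. Austral. Nat. Univ.*, vol. 20, 1988.

[11] S. Rakotomandimby, J.-P. Chancelier, M. De Lara, and M. Blondel, "Learning with Fitzpatrick losses," in *Advances in Neural Information Processing Systems*, 2024.

[12] J.-C. Rochet and J.-L. Vila, "Insider trading without normality," *Rev. Econ. Stud.*, vol. 61, no. 1, 1994.

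[13] D. Kramkov and Y. Xu, "An optimal transport problem with backward martingale constraints motivated by insider trading," arXiv:1906.03309, 2019.

[14] T. Roughgarden, "The price of anarchy is independent of the network topology," *J. Comput. Syst. Sci.*, vol. 67, no. 2, 2003.

[15] J. R. Correa, A. S. Schulz, and N. E. Stier-Moses, "A geometric approach to the price of anarchy in nonatomic congestion games," *Games Econ. Behav.*, vol. 64, no. 2, 2008.

[16] P. A. Samuelson, "A note on alternative regressions," *Econometrica*, vol. 10, no. 1, 1942.
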